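\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\oo}{\mathsf o}
\newcommand{\Lip}{\mathrm{Lip}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\title{\bf Adaptation of Vector Fields in Heterogeneous Multi-agent Systems\\ without Parametrization or Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

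\begin{document}
\maketitle

\begin{abstract}
This paper shows that heterogeneous agents can learn a common vector field from their coupling signals, with no shared parametrization and no excitation condition. We consider unknown locally Lipschitz agents of relative degree one, with contracting internal dynamics of arbitrary orders, on a connected undirected graph. The blended dynamics need only start inside a compact trapping region, so it may oscillate or be chaotic. Each agent corrects its vector field by a gradient law projected onto an infinite-dimensional set of Lipschitz functions, which is designed from a priori bounds. For a sufficiently large constant coupling gain and a sufficiently small adaptation gain, we prove that the outputs reach exact consensus, the coupling signals vanish, and all corrected vector fields converge uniformly. The limits coincide on the limit set of the motion, where they lie within a prescribed distance of the blended vector field. If each agent keeps one correction per neighbor, they equal the blended vector field there exactly.
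\end{abstract}

\section{Introduction}

Fireflies that flash together and cells that share a circadian rhythm behave alike although they are built differently. The internal model principle limits how far this can go: diffusive coupling vanishes at consensus, so each agent must be able to generate the common motion alone \cite{wieland}. Engineers usually meet this requirement by installing an agreed model in every agent \cite{isidori}. In a group without a designer, the common model would have to arise from the interaction itself.

Take $N$ agents
\begin{equation}\label{eq:hmas}
\dot x_i=f_i(x_i,t)+u_i,\qquad u_i=k\sum_{j\in\cN_i}(x_j-x_i),
\end{equation}
where $\cN_i$ is the set of neighbors of agent $i$. For large $k$, and under a stability condition, they approximately follow the \emph{blended dynamics} $\dot s=\frac1N\sum_i f_i(s,t)$ \cite{kim,panteley,lee2020}. Funnel coupling improves the precision by means of variable gains \cite{funnel,edgefunnel}. In both cases $u_i$ must keep supplying the difference between $f_i$ and the common field, and an agent that leaves the network loses the collective behavior.

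Shim, Lee, and Anderson \cite{sla} asked whether being synchronized can make the agents themselves alike. They considered
\begin{equation}\label{eq:sla}
f_i=\psi(x_i,t)\theta_i,\qquad \dot\theta_i=g\,\psi^T(x_i,t)\,u_i,
\end{equation}
and proved that, for large $k$ and $g=1/\sqrt k$, the $\theta_i$ converge to a common value near their initial average without ever being communicated. Their theorem concerns scalar agents with contractive blended dynamics and a persistently exciting regressor $\psi$. Wang and Slotine \cite{wang} had used the same type of update in networks where some nodes hold the true parameter. They remarked that the original behavior may be lost when all nodes adapt.

In \eqref{eq:sla}, however, the agents already agree on everything except finitely many numbers. We ask whether agents with no common structure, not even the same order, can become alike. There are two obstacles. First, finitely many parameters are generically not enough (Proposition~\ref{prop:finite}; see \cite{bin} for a related obstruction in output regulation). Second, with infinitely many parameters the usual excitation condition cannot hold, since the Gramian of a continuous regressor over a finite window is compact. Without excitation, even \eqref{eq:sla} may fail to converge (Section~\ref{sec:ex}).

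The closest nonparametric results do not overcome the second obstacle. Kernel adaptive laws \cite{bobade,boffi} drive an output error to zero when the uncertainty lies in a known reproducing kernel Hilbert space, but convergence of the learned function is a separate matter; in \cite[Theorem~4.8]{boffi} it is a hypothesis. Lipschitz interpolation \cite{xie,calliess} uses samples of the function to be learned, and no agent has samples of the blended field. The infinite-dimensional internal model of \cite{astolfi} requires a known period.

We therefore treat the whole correction $h_i$ to the vector field as the parameter. In the simplest case the proposed mechanism reads, formally,
\begin{equation}\label{eq:formal}
\dot x_i=f_i(x_i)+h_i(x_i,t)+u_i,\qquad
\frac{\partial h_i}{\partial t}=\operatorname{Proj}_{\cF}\big(g\,\boldsymbol\delta_{x_i}u_i\big).
\end{equation}
The Dirac mass $\boldsymbol\delta_{x_i}$ takes the place of $\psi^T(x_i,t)$, and an $L^2$ projection keeps $h_i$ in a convex set $\cF$ of Lipschitz functions. Evolutions of this kind are known as models of growing sandpiles \cite{prigozhin,aew}. We show that, as an adaptation law, such an evolution does not forget: late corrections made in one place have a vanishing effect elsewhere. This property replaces excitation.

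Under the assumptions and gain conditions of the next section, the corrected vector fields converge, and they agree wherever the group keeps returning. There the common field is close to the blended field (Theorem~\ref{thm:main}), or equal to it for an edge-wise variant (Theorem~\ref{thm:edge}). The collective motion thus becomes a motion of each single agent. In comparison with \cite{sla}, the price is that the law is infinite-dimensional, no convergence rate is obtained, and agreement holds on the limit set rather than everywhere.

We write $|\cdot|$ for the Euclidean norm and $\|h\|_\Lip$ for the larger of $\|h\|_\infty$ and the Lipschitz constant of $h$. A bar denotes the average over the agents. A symbol without an agent index denotes the stacked vector, on which $N\times N$ matrices act blockwise.

\section{Main Result}

The agents $i=1,\dots,N$, $N\ge2$, are given by
\begin{subequations}\label{eq:mas}
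\begin{align}
\dot z_i&=q_i(z_i,x_i), & z_i&\in\R^{n_i},\\
\dot x_i&=f_i(z_i,x_i,\omega(t))+h_i(\xi_i(t),t)+r(t)+u_i, & x_i&\in\R^n,
\end{align}
\end{subequations}
with $u_i$ as in \eqref{eq:hmas}. The functions $q_i,f_i$ are unknown. The internal state $z_i$ is not measured, even by agent $i$, and $n_i=0$ is allowed. The signal $\omega$ describes a measured common environment, and $r$ is an unmeasured common stimulus. The correction $h_i$ and its argument $\xi_i$ are defined below.

\begin{Assumption}\label{ass:graph}
The agents are coupled over a connected undirected graph.
\end{Assumption}

We denote its Laplacian by $\cL$, and the smallest and largest positive eigenvalues of $\cL$ by $\lambda_2$ and $\lambda_N$.

\begin{Assumption}\label{ass:reg}
The signal $\omega$ is uniformly continuous with values in a compact metric space $\cE$, and $r$ is continuous and bounded. The maps $f_i,q_i$ are Lipschitz on compact sets, and for some $a>0$,
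\[
(z-z')^T\big(q_i(z,x)-q_i(z',x)\big)\le-a|z-z'|^2\qquad\text{for all } i,z,z',x.
\]
\end{Assumption}

The inequality says that $z_i$ is a fading memory of $x_i$. It places no stability requirement on the agent as a whole.

Following \cite{lee2020}, the blended dynamics of the uncorrected agents is
\begin{equation}\label{eq:bd}
\dot{\hat z}_i=q_i(\hat z_i,s),\qquad \dot s=\frac1N\sum_{i=1}^Nf_i(\hat z_i,s,\omega(t))+r(t).
\end{equation}
Let $G(\cdot,t)$ be its right-hand side. The corresponding state of the network is $\zeta:=(z_1,\dots,z_N,\bar x)$.

\begin{Assumption}\label{ass:trap}
There are a $C^1$ function $W$ and $\gamma>0$ such that $\cK:=\{W\le1\}$ is compact and $\nabla W^TG(\cdot,t)\le-\gamma$ on $\{W=1\}$ for all $t\ge0$.
\end{Assumption}

Nothing is assumed about the motion inside $\cK$. For instance, let \eqref{eq:bd} be autonomous with a compact asymptotically stable set $\cA$. The converse Lyapunov theorem \cite{wilson} gives a smooth nonnegative function on the domain of attraction that has compact sublevel sets, vanishes exactly on $\cA$, and has negative derivative along $G$ elsewhere. Rescaling it and flattening it outside a sublevel set gives a $W$ with $W<1$ on any prescribed compact subset of that domain. The agents of \cite{sla} are also covered, without their excitation condition.\footnote{Take for $\omega(t)$ the function $\psi(\cdot,t)$ on a large interval, with the uniform metric. Assumption~2 of \cite{sla} makes $\omega$ Lipschitz with precompact range, and contractivity gives a trapping interval.}

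Since $z_i$ is hidden, we let the correction depend on the past of $x_i$. For a signal $y$, put $y^t(\tau):=y(t-\tau)$ if $0\le\tau\le t$ and $y^t(\tau):=0$ if $\tau>t$. Histories carry the Hilbert norm
\[
\|\eta\|_a^2:=\int_0^\infty ae^{-a\tau}|\eta(\tau)|^2d\tau .
\]
Let $\cB\subset\R^n$ be a closed ball centered at $0$, and let $\cY$ be the set of $M$-Lipschitz maps $[0,\infty)\to\cB$; the radius and $M$ are design constants. Both sets are convex and compact, and we write $\pi$ for the nearest-point projection onto either. Define
\[
\cX:=\cB\times\cY\times\cE,\qquad \xi[y](t):=\big(\pi y(t),\pi y^t,\omega(t)\big),\qquad \xi_i:=\xi[x_i],
\]
and give $\cX$ the sum metric $d$. We call $\xi_i(t)$ the \emph{situation} of agent $i$. If no agent has an internal state, we take $\cY=\{0\}$ instead. If $\omega$ is also absent, then $\cX$ is just $\cB$, as in \eqref{eq:formal}.

For a measurable $\eta:[0,\infty)\to\cB$, the equation $\dot z(\tau)=q_i(z(\tau),\eta(-\tau))$ has exactly one bounded solution on $(-\infty,0]$ (see Section~\ref{sec:frame}). Let $Z_i(\eta)$ be its value at $0$. Then
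\[
F_i(x,\eta,\omega):=f_i(Z_i(\eta),x,\omega)
\]
is the vector field of agent $i$ as a function of the situation. All the $F_i$ are defined on the same space $\cX$, whatever the orders $n_i$, and $\bar F$ is the blended vector field.

We now state the adaptation law precisely. Let $\mu$ be a finite Borel measure with support $\cX$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$. Let $\cF=-\cF$ be a nonempty convex set of maps $\cX\to\R^n$, closed under uniform convergence, on which $\|\cdot\|_\Lip\le\ell$ for some $\ell$. Given continuous signals $v(t)\in\R^n$ and $\xi(t)\in\cX$, we write $h=\mathsf A(v,\xi)$ if $t\mapsto h(t)=h(\cdot,t)\in\cF$ is continuous in $\|\cdot\|_\infty$, $h(0)=0$, and
\begin{equation}\label{eq:vi}
\tfrac12\|h(t_2)-\phi\|_\mu^2-\tfrac12\|h(t_1)-\phi\|_\mu^2
\le g\int_{t_1}^{t_2}v^T\big[h(\xi,\tau)-\phi(\xi)\big]d\tau
\end{equation}
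for all $\phi\in\cF$ and $t_1\le t_2$. This is the usual integral form of a projected gradient flow (cf.\ \cite{brezis}). The proposed law is
\begin{equation}\label{eq:node}
h_i=\mathsf A(u_i,\xi_i).
\end{equation}
As in \eqref{eq:sla}, agent $i$ learns about the others only through $u_i$.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{ass:graph}--\ref{ass:trap} hold, let $\cM$ be a compact set of initial states on which $W(\zeta)<1$, and let $\delta>0$. Then there are $\cX,\cF,\mu$ as above and $k^*,g^*>0$ with the following property. For $k\ge k^*$, $0<g\le g^*$, and each initial state in $\cM$, the system \eqref{eq:mas}, \eqref{eq:node} has a solution on $[0,\infty)$. Every such solution is bounded and satisfies, for all $i,j$:

\smallskip\noindent
(i) $x_i(t)-x_j(t)\to0$, $u_i(t)\to0$, and $\int_0^\infty|u_i|^2dt<\infty$;

\smallskip\noindent
(ii) $h_i(t)$ converges uniformly on $\cX$ to a Lipschitz map $h_i^\infty$, and $\|\bar h(t)\|_\infty\le\delta$ for all $t\ge0$;

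\smallskip\noindent
(iii) the set $\Omega$ of limit points of $\xi_i(t)$ as $t\to\infty$ does not depend on $i$, and
\[
F_1+h_1^\infty=\dots=F_N+h_N^\infty=\bar F+\bar h^\infty\qquad\text{on }\Omega .
\]
\end{Theorem}

The design uses only the graph, $\cE$, $\delta$, $\cM$, $a$, $W$, $\gamma$, a bound on $r$, and bounds on the values and Lipschitz constants of $f_i,q_i$ on a compact set. One design therefore serves all agents that obey these bounds. We do not claim that closed-loop solutions are unique.

If agent $i$ has access to the separate terms of $u_i$, it can keep one correction per neighbor:
\begin{equation}\label{eq:edge}
h_i=\sum_{j\in\cN_i}h_{ij},\qquad h_{ij}=\mathsf A(u_{ij},\xi_{ij}),\qquad u_{ij}=k(x_j-x_i),\qquad \xi_{ij}=\xi\big[\tfrac12(x_i+x_j)\big].
\end{equation}
The corrections are still not communicated. As in edge-wise funnel coupling \cite{edgefunnel}, the contributions at the two ends of an edge cancel in the average.

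\begin{Theorem}\label{thm:edge}
Let Assumptions \ref{ass:graph}--\ref{ass:trap} hold and let $\cM$ be as in Theorem~\ref{thm:main}. There are $\cX,\cF,\mu$ and $k^*$ such that, for $k\ge k^*$ and every $g>0$, the conclusions of Theorem~\ref{thm:main} hold for \eqref{eq:mas}, \eqref{eq:edge} with $\delta=0$. In particular,
\[
F_i+h_i^\infty=\bar F\quad\text{on }\Omega,\qquad i=1,\dots,N.
\]
Moreover, $\dot\zeta(t)-G(\zeta(t),t)\to0$.
\end{Theorem}

Agreement cannot be expected in regions that are never visited, since changing $f_1$ there changes no signal in the network. A small common stimulus can, however, enlarge $\Omega$. Fix a countable family of continuous waveforms $[0,1]\to\{|v|\le\epsilon\}$ that vanish at both endpoints and are $L^1$-dense among the measurable maps into that ball. A \emph{random stimulus of amplitude $\epsilon$} plays independent, identically distributed waveforms on successive unit intervals, each waveform having positive probability. Solutions are then taken to be nonanticipating: up to an integer time $m$ they depend only on the first $m$ draws.

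\begin{Corollary}\label{cor:stim}
Let Assumption~\ref{ass:graph} hold, and let the agents have no internal states and locally Lipschitz fields $f_i(x_i)$. Let $\cA$ be a compact asymptotically stable set of $\dot s=\bar f(s)$ that is the limit set of one of its own trajectories. Let $\cM$ be a compact set of initial states whose averages lie in its domain of attraction. Then, for every sufficiently small $\epsilon>0$, Theorem~\ref{thm:edge} applies with a random stimulus of amplitude $\epsilon$, and there is a neighborhood $U$ of $\cA$ such that, almost surely,
\[
f_i+h_i(t)\to\bar f\quad\text{uniformly on }U,\qquad i=1,\dots,N .
\]
Hence $\cA$ is asymptotically stable for each isolated agent $\dot x=f_i(x)+h_i^\infty(x)$.
\end{Corollary}

This covers limit cycles and transitive chaotic attractors. The next statement explains why we adapt a function: with finitely many parameters that eventually move slowly, generic agents can reach exact consensus only by slowing to rest.

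\begin{Proposition}\label{prop:finite}
Fix a ball $\cB$ and locally Lipschitz maps $\psi_i:\R^n\times\R^{n_\theta}\to\R^n$. For all $(f_1,\dots,f_N)$ in a residual subset of $C^1(\cB;\R^n)^N$, the following holds. If $x_i(t)\in\cB$ satisfy $\dot x_i=f_i(x_i)+\psi_i(x_i,\theta(t))+u_i$, with $\theta$ bounded, $\dot\theta\to0$, and $x_i-x_j\to0$ for all $i,j$, then $\dot x_i\to0$ for all $i$.
\end{Proposition}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the other three statements in the Appendix. The idea is as follows. Think of $h_i$ as a sandpile of limited slope, onto which material is poured at the point $\xi_i$ at the signed rate $gu_i$. A passivity argument gives $u_i\to0$, and hence agreement of the fields at the \emph{current} situation. The danger is that later corrections destroy the agreement reached at earlier situations. But the pile changes away from $\xi_i$ only by sliding, and sliding consumes a Lyapunov function if the desired correction lies strictly inside $\cF$. The total amount of sliding is therefore finite. Consequently, what holds at a late visit to a point nearly holds until the next visit, however long the wait.

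\section{Proof of Theorem 1}\label{sec:proof}

\subsection{Analytical Framework}\label{sec:frame}

Decrease $\delta$, if necessary, so that
\begin{equation}\label{eq:delta}
\delta\le1,\qquad 2\delta\max_\cK|\nabla W|<\gamma .
\end{equation}
Let $\Pi:=I_N-\frac1N1_N1_N^T$ and $\tilde x:=\Pi x$, so that $u=-k\cL\tilde x$. Put $M_0:=\max_\cM|\tilde x|$, and let $\cB$ have radius $\max_\cK|s|+M_0+1$. Let $\cZ_i$ be a closed ball centered at $0$ that contains the $\hat z_i$-projection of $\cK$ and has radius at least $\max_\cB|q_i(0,\cdot)|/a$. Let $L\ge1$ bound $|r|$ and the values and Lipschitz constants of $f_i,q_i$ on $\cZ_i\times\cB\times\cE$. Set $M:=2L+2$. This fixes $\cX$.

By Assumption~\ref{ass:reg}, $\cZ_i$ is forward invariant for $\dot z=q_i(z,y)$ when $y(t)\in\cB$. Two solutions in $\cZ_i$ with inputs $y,y'$ satisfy $\frac d{dt}|z-z'|\le-a|z-z'|+L|y-y'|$ almost everywhere. Thus, for a fixed input, the solutions started from $0$ at times tending to $-\infty$ converge to a bounded solution, and contraction shows that there is no other. This is Demidovich's argument \cite{pavlov}. So $Z_i$ is well defined, and
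\begin{equation}\label{eq:Z}
|Z_i(\eta)-Z_i(\eta')|\le L\int_0^\infty e^{-a\tau}|\eta-\eta'|\,d\tau\le\frac La\|\eta-\eta'\|_a .
\end{equation}
The ideal corrections $h_i^*:=\bar F-F_i$ therefore satisfy
\[
\textstyle\sum_ih_i^*=0,\qquad \|h_i^*\|_\Lip\le\ell_0:=2L(1+L/a).
\]

Next we choose $\cF$ and $\mu$. Let $d_0:=\delta/(16\ell_0)$, and let $p_1,\dots,p_P$ be a maximal subset of $\cX$ with mutual distances at least $d_0$. Define
\[
\beta_m(\xi):=\frac{(d_0-d(\xi,p_m))_+}{\sum_{l}(d_0-d(\xi,p_l))_+},\qquad
\mathcal Ih:=\sum_{m=1}^P\beta_m\,h(p_m).
\]
By maximality and compactness, the denominator is bounded away from zero. Hence the $\beta_m$ form a Lipschitz partition of unity, with $\beta_m(p_m)=1$ and $\beta_m(p_l)=0$ for $l\ne m$, and $\|h-\mathcal Ih\|_\infty\le d_0\|h\|_\Lip$. Take any Borel probability measure $\mu_0$ with support $\cX$, and set
\begin{gather}
\mu:=\sum_{m=1}^P\boldsymbol\delta_{p_m}+\frac12\mu_0,\qquad R:=\frac{8(1+P\ell_0^2)}{\delta},\qquad \ell:=\ell_0+R\max_m\|\beta_m\|_\Lip,\label{eq:mu}\\
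\cF:=\big\{h:\ \|h\|_\Lip\le\ell,\ \ \|h-\mathcal Ih\|_\infty\le\delta/8\big\}.\notag
\end{gather}
Since $\|h_i^*-\mathcal Ih_i^*\|_\infty\le\delta/16$ and $\ell_0<\ell$, each $h_i^*$ is an interior point of $\cF$ for the norm $\|\cdot\|_\Lip$. Since $\mathcal I\beta_m=\beta_m$,
\begin{equation}\label{eq:wide}
h_i^*-R\beta_m\mathsf e\in\cF\qquad\text{for all $i$, $m$, and unit vectors }\mathsf e\in\R^n .
\end{equation}
So $\cF$ is wide in finitely many directions and thin in all others. This shape will keep $\bar h$ small.

\subsection{Absence of Forgetting from an Interior Point}

The facts in this subsection hold for every $\cF$ and $\mu$ admitted in \eqref{eq:vi}. The set $\cF$ is compact in $\|\cdot\|_\infty$, and $\|\cdot\|_\mu$ separates its points because $\mu$ has full support. Hence the two norms induce uniformly equivalent metrics on $\cF$. Taking $\phi=h(t_1)$ in \eqref{eq:vi} gives
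\begin{equation}\label{eq:mod}
\|h(t_2)-h(t_1)\|_\mu^2\le4g\ell\int_{t_1}^{t_2}|v|\,d\tau .
\end{equation}
In particular, $t\mapsto h(t)$ is uniformly continuous in $\|\cdot\|_\infty$ when $v$ is bounded.

\begin{Lemma}\label{lem:exist}
(a) For given continuous $v$ and $\xi$, there is at most one $h=\mathsf A(v,\xi)$.
(b) If $f_i,q_i$ are bounded and globally Lipschitz, then every solution of \eqref{eq:mas} with \eqref{eq:node} or \eqref{eq:edge} on an interval $[0,t_1]$, $t_1\ge0$, extends to $[0,\infty)$.
\end{Lemma}

The proof is in the Appendix. The next lemma is the substitute for persistent excitation. It adapts a classical device for reflected paths in convex sets, in which an interior ball bounds the total variation of the reflection \cite{tanaka}. Here the ball is taken in $\|\cdot\|_\Lip$, while the projection is taken in $\|\cdot\|_\mu$.

\begin{Lemma}\label{lem:key}
Let $h_\alpha=\mathsf A(v_\alpha,\xi_\alpha)$ on $[0,\infty)$ for finitely many indices $\alpha$. Suppose that there are $\|\cdot\|_\Lip$-interior points $\phi_\alpha$ of $\cF$ for which
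\[
S(t):=\int_0^t\sum_\alpha v_\alpha^T\big[h_\alpha(\xi_\alpha,\tau)-\phi_\alpha(\xi_\alpha)\big]d\tau
\]
is bounded above. Then, for each $\alpha$ and each Lipschitz $\varphi:\cX\to\R^n$,
\begin{equation}\label{eq:Q}
Q_\alpha^\varphi(t):=\langle h_\alpha(t),\varphi\rangle-g\int_0^tv_\alpha^T\varphi(\xi_\alpha)\,d\tau
\end{equation}
has a finite limit as $t\to\infty$.
\end{Lemma}

\begin{proof}
By \eqref{eq:vi}, $J(t):=\frac12\sum_\alpha\|h_\alpha(t)-\phi_\alpha\|_\mu^2-gS(t)$ is nonincreasing. It is bounded below, so it converges. Fix $\alpha$, and choose $\epsilon>0$ with $\phi_\alpha\pm\epsilon\varphi\in\cF$. Replacing $\phi_\alpha$ by $\phi_\alpha\pm\epsilon\varphi$ turns $J$ into $J\mp\epsilon Q^\varphi_\alpha$ plus a constant. Both of these functions are nonincreasing by \eqref{eq:vi}. Hence
\[
\epsilon\,|Q_\alpha^\varphi(t_2)-Q_\alpha^\varphi(t_1)|\le J(t_1)-J(t_2),\qquad t_1\le t_2,
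\]
and $Q_\alpha^\varphi$ converges.
\end{proof}

\subsection{Boundedness and Exact Consensus}\label{sec:bound}

As in \cite{sla}, we use a first exit time. Consider a solution starting in $\cM$, and let $T\in(0,\infty]$ be the first time at which one of
\begin{equation}\label{eq:boot}
|\tilde x|<M_0+1,\qquad W(\zeta)<1,\qquad\|\bar h\|_\infty<\delta
\end{equation}
fails. Steps 1--5 concern times $t\le T$, at which $x_i,\bar x\in\cB$ and $z_i\in\cZ_i$. The letters $C,C_1$ denote positive constants that depend on the design data, including $\ell$, but not on $k\ge1$, $g$, $t$, or the solution. The threshold $k^*$ is the largest of the finitely many lower bounds imposed on $k$. Define
\[
\xi_\oo:=\xi[\bar x],\qquad \Delta(t):=|\tilde x(t)|+\|\tilde x^t\|_a .
\]
Since $\pi$ is nonexpansive, and by Fubini's theorem,
\begin{equation}\label{eq:Delta}
d(\xi_i,\xi_\oo)\le\Delta,\qquad\int_0^t\Delta^2d\tau\le4\int_0^t|\tilde x|^2d\tau .
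\end{equation}

\emph{Step 1: approximate consensus.} With $b_i:=f_i(z_i,x_i,\omega)+h_i(\xi_i,t)$,
\begin{equation}\label{eq:tx}
\dot{\tilde x}=-k\cL\tilde x+\Pi b,\qquad|b|\le C .
\end{equation}
Split $\tilde x=\chi_{\rm f}+\chi_{\rm d}$ into the free response $\chi_{\rm f}:=e^{-k\cL t}\tilde x(0)$ and the driven response $\chi_{\rm d}$. Put $u_{\rm f}:=-k\cL\chi_{\rm f}$ and $u_{\rm d}:=-k\cL\chi_{\rm d}$. Then
\begin{equation}\label{eq:split}
|\chi_{\rm f}|\le M_0e^{-k\lambda_2t},\qquad|\chi_{\rm d}|\le\frac Ck,\qquad\int_0^\infty|u_{\rm f}|\,dt\le\frac{\lambda_NM_0}{\lambda_2}.
\end{equation}
For large $k$ we get $|\tilde x|\le M_0+\frac12$, so the first condition in \eqref{eq:boot} does not fail at $T$. We also get
\begin{equation}\label{eq:Dsmall}
\Delta(t)\le C\big(e^{-k\lambda_2t}+k^{-1/2}\big).
\end{equation}

\emph{Step 2: trapping.} Since $\sum_iu_i=0$, the Lipschitz bounds on $q_i,f_i,h_i$ give
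\begin{equation}\label{eq:zeta}
|\dot\zeta-G(\zeta,t)|\le\|\bar h\|_\infty+C\Delta .
\end{equation}
In particular $|\dot\zeta|\le C$. As $\max_\cM W<1$, there is $t_0\in(0,1]$, independent of $k$, $g$, and the solution, such that $W(\zeta)<1$ for $t\le\min\{t_0,T\}$. By \eqref{eq:Dsmall}, for large $k$ the right side of \eqref{eq:zeta} is at most $2\delta$ when $t\ge t_0$. If $W(\zeta(T))=1$, then $\dot W(T)<0$ by \eqref{eq:delta}, which is impossible at a first hitting time. So the second condition does not fail at $T$. The same estimate gives $|\dot{\bar x}|\le2L+2=M$ for $t_0\le t\le T$.

\emph{Step 3: elimination of the internal states.} The function $t\mapsto Z_i(x_i^t)$ solves the same equation as $z_i$, so $|z_i(t)-Z_i(x_i^t)|\le Ce^{-at}$. For $t\ge t_0$, the history $\tau\mapsto\bar x(\max\{t-\tau,t_0\})$ belongs to $\cY$ and coincides with $\bar x^t$ on $[0,t-t_0]$. Hence $\|\bar x^t-\pi\bar x^t\|_a\le Ce^{-at/2}$, and this bound is trivial for $t<t_0$. Together with \eqref{eq:Z} and $\|x_i^t-\bar x^t\|_a\le\Delta$, these estimates yield
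\begin{equation}\label{eq:mismatch}
|f_i(z_i,x_i,\omega)-F_i(\xi_\oo)|\le C\big(\Delta+e^{-at/2}\big).
\end{equation}

\emph{Step 4: passivity.} Call $\phi\in\cF^N$ \emph{equalizing} if $F_i+\phi_i$ does not depend on $i$. For such a $\phi$, put $w_i:=h_i(\xi_i,t)-\phi_i(\xi_i)$. By \eqref{eq:mismatch}, $b_i=(F_i+\phi_i)(\xi_\oo)+w_i+\rho_i$ with $|\rho|\le C(\Delta+e^{-at/2})$, where $C$ does not depend on $\phi$. The first term is common to all agents, so by \eqref{eq:Delta},
\begin{equation}\label{eq:rho}
\Pi b=\Pi(w+\rho),\qquad\int_0^t|\rho|^2d\tau\le C+C\int_0^t|\tilde x|^2d\tau .
\end{equation}
We use the Laplacian storage function of \cite{wang}, applied to the driven response only. From $\dot\chi_{\rm d}=u_{\rm d}+\Pi(w+\rho)$ and $\Pi u_{\rm d}=u_{\rm d}$,
\[
\frac d{dt}\Big(\frac k2\chi_{\rm d}^T\cL\chi_{\rm d}\Big)=-|u_{\rm d}|^2-u_{\rm d}^Tw-u_{\rm d}^T\rho .
\]
Now $\chi_{\rm d}(0)=0$ and $|\chi_{\rm d}|\le|u_{\rm d}|/(k\lambda_2)$. Integrating, and using \eqref{eq:split} and \eqref{eq:rho}, we obtain
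\[
\int_0^tu_{\rm d}^Tw\,d\tau\le\frac12\int_0^t\big(|\rho|^2-|u_{\rm d}|^2\big)d\tau\le C-\Big(\frac12-\frac C{k^2}\Big)\int_0^t|u_{\rm d}|^2d\tau .
\]
Also $\int_0^t|u_{\rm f}^Tw|\,d\tau\le C$, by \eqref{eq:split} and $|w_i|\le2\ell$. Thus, for large $k$ and every equalizing $\phi$,
\begin{equation}\label{eq:passive}
\int_0^tu^Tw\,d\tau\le C_1-\frac14\int_0^t|u_{\rm d}|^2d\tau .
\end{equation}
Set $g^*:=1/C_1$. Summing \eqref{eq:vi} over the agents, with $t_1=0$ and $g\le g^*$, gives
\begin{equation}\label{eq:energy}
\sum_{i=1}^N\Big(\frac12\|h_i(t)\|_\mu^2-\langle h_i(t),\phi_i\rangle\Big)+\frac g4\int_0^t|u_{\rm d}|^2d\tau\le1 .
\end{equation}

\emph{Step 5: the average correction.} By \eqref{eq:wide}, $\phi_i=h_i^*-R\beta_m\mathsf e$ is equalizing. Moreover,
\[
\tfrac12\|h_i\|_\mu^2-\langle h_i,h_i^*\rangle\ge-\tfrac12\|h_i^*\|_\mu^2\ge-P\ell_0^2 .
\]
Hence \eqref{eq:energy} gives $NR\langle\bar h,\beta_m\mathsf e\rangle\le1+NP\ell_0^2$, so $\langle\bar h,\beta_m\mathsf e\rangle\le\delta/8$. On the other hand, \eqref{eq:mu} gives $\langle\bar h,\beta_m\mathsf e\rangle\ge\mathsf e^T\bar h(p_m)-\frac12\|\bar h\|_\infty$. Since $\mathsf e$ is arbitrary and $\bar h\in\cF$,
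\[
\|\bar h\|_\infty\le\max_m|\bar h(p_m)|+\frac\delta8\le\frac\delta4+\frac12\|\bar h\|_\infty .
\]
Thus $\|\bar h\|_\infty\le\delta/2$, and the third condition does not fail at $T$ either.

No condition in \eqref{eq:boot} can therefore fail, which proves boundedness and the second part of (ii). For existence, compose $f_i,q_i$ with the projections onto $\cZ_i$ and $\cB$, and apply Lemma~\ref{lem:exist}(b). The resulting solution solves the original equations as long as \eqref{eq:boot} holds, hence for all time.

\emph{Step 6: exact consensus.} Inequality \eqref{eq:energy} with $\phi=h^*$ shows that $u_{\rm d}\in L^2$. Hence $u$, $\tilde x$, and $\Delta$ are in $L^2$. As $\dot{\tilde x}$ is bounded, $\tilde x\to0$, and so $u\to0$ and $\Delta\to0$. This proves (i). By \eqref{eq:Delta}, every $\xi_i$ has the same limit set $\Omega$ as $\xi_\oo$.

\subsection{Convergence of the Vector Fields}\label{sec:conv}

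The signals $z_i,x_i$ are bounded and Lipschitz in $t$. It follows that $t\mapsto x_i^t$ is uniformly continuous in $\|\cdot\|_a$, and so $\xi_i$ is uniformly continuous. With \eqref{eq:mod}, this makes $b$ and $\dot{\tilde x}$ uniformly continuous. Barbalat's lemma gives $\dot{\tilde x}\to0$, and then $\Pi b\to0$ by \eqref{eq:tx}. In view of \eqref{eq:mismatch},
\begin{equation}\label{eq:along}
h_i(\xi_\oo(t),t)-h_i^*(\xi_\oo(t))-\bar h(\xi_\oo(t),t)\to0 .
\end{equation}

By \eqref{eq:passive} with $\phi=h^*$, Lemma~\ref{lem:key} applies to $h_1,\dots,h_N$. We first use it for the average. For a Lipschitz $\varphi$, the identity $\sum_iu_i=0$ gives
\[
\Big|\sum_iu_i^T\varphi(\xi_i)\Big|=\Big|\sum_iu_i^T\big[\varphi(\xi_i)-\varphi(\xi_\oo)\big]\Big|\le\sqrt N\,\|\varphi\|_\Lip\,|u|\,\Delta,
\]
which is integrable. Summing \eqref{eq:Q} over $i$ shows that $\langle\bar h(t),\varphi\rangle$ converges. If $\varphi$ is the difference of two uniform limit points of $\bar h(t)$, it follows that $\|\varphi\|_\mu=0$, so $\varphi=0$. As $\cF$ is compact, $\bar h(t)$ converges uniformly to some $\bar h^\infty\in\cF$. With $h_i^\dagger:=h_i^*+\bar h^\infty$, relation \eqref{eq:along} becomes
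\begin{equation}\label{eq:along2}
h_i(\xi_\oo(t),t)-h_i^\dagger(\xi_\oo(t))\to0 .
\end{equation}

Now fix $p\in\cX$ and $\epsilon>0$. Choose a Lipschitz function $\beta\ge0$ that vanishes outside the ball of radius $\epsilon$ about $p$ and has $\int\beta\,d\mu=1$. Define the closed set of visiting times
\[
E:=\{t\ge0:\ d(\xi_\oo(t),p)\le2\epsilon\}.
\]
Suppose that $\Delta<\epsilon$ after time $t_1$, and that $(t_1,t_2)$ does not meet $E$. Then $\beta(\xi_i)=0$ on $(t_1,t_2)$, so for each coordinate vector $\mathsf e$,
\[
\langle h_i(t_2)-h_i(t_1),\beta\mathsf e\rangle=Q_i^{\beta\mathsf e}(t_2)-Q_i^{\beta\mathsf e}(t_1).
\]
By Lemma~\ref{lem:key}, the right side tends to zero as $t_1\to\infty$, uniformly in $t_2\ge t_1$. The local average $\int\beta\,h_i(t)\,d\mu$ differs from $h_i(p,t)$ by at most $\ell\epsilon$. Therefore
\begin{equation}\label{eq:noforget}
|h_i(p,t_2)-h_i(p,t_1)|\le C\epsilon+o(1)\quad\text{as }t_1\to\infty,
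\end{equation}
uniformly over all $t_2\ge t_1$ with $(t_1,t_2)\cap E=\emptyset$. Here $C$ does not depend on $\epsilon$.

If $p\notin\Omega$, then $E$ is bounded for every small $\epsilon$, and \eqref{eq:noforget} shows that $h_i(p,t)$ is Cauchy.

If $p\in\Omega$, then $E$ is unbounded. For large $t$, let $t_1(t):=\max(E\cap[0,t])$, which tends to infinity with $t$. By \eqref{eq:along2} and the Lipschitz bounds, $|h_i(p,t_1(t))-h_i^\dagger(p)|\le C\epsilon+o(1)$. Applying \eqref{eq:noforget} with $t_2=t$ gives
\[
\limsup_{t\to\infty}|h_i(p,t)-h_i^\dagger(p)|\le C\epsilon .
\]
Since $\epsilon$ is arbitrary, $h_i(p,t)\to h_i^\dagger(p)$.

Thus $h_i(t)$ converges at every point of $\cX$. The convergence is uniform because the maps $h_i(t)$ are $\ell$-Lipschitz on a compact space. On $\Omega$ the limit is $h_i^\dagger=\bar F-F_i+\bar h^\infty$. This proves (ii) and (iii). \qed

\section{Examples}\label{sec:ex}

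The first example is the Van der Pol network for which \cite{sla} reports simulations and leaves the analysis open. We treat it with the law \eqref{eq:edge}. Let agent $i$ be
\[
\ddot y_i+\kappa_i(y_i^2-1)\dot y_i+\nu_iy_i=h_i+u_i,
\]
coupled through $x_i:=y_i+\dot y_i$. With $z_i:=y_i$, this is \eqref{eq:mas} with
\[
q_i=-z_i+x_i,\qquad f_i=\big(1-\kappa_i(z_i^2-1)\big)(x_i-z_i)-\nu_iz_i .
\]
In \eqref{eq:bd} the differences $\hat z_i-\hat z_j$ decay like $e^{-t}$. On the plane where they vanish, \eqref{eq:bd} is the Van der Pol oscillator with coefficients $\bar\kappa,\bar\nu$. If $\bar\kappa,\bar\nu>0$, its hyperbolic limit cycle is therefore asymptotically stable for \eqref{eq:bd}, and a converse Lyapunov function $W$ verifies Assumption~\ref{ass:trap}.

Theorem~\ref{thm:edge} then applies to every compact $\cM$ on which $\zeta$ lies in the domain of attraction. Since $\dot\zeta=G(\zeta)+o(1)$, and $\nabla W^TG<0$ on $\cK$ off the cycle, $\zeta$ converges to the cycle. The limits of its time shifts are thus the phases of the periodic solution, and $\Omega$ consists of the situations along that solution. Hence the blended oscillation solves the equation of each \emph{uncoupled} agent with correction $h_i^\infty$. This includes agents with $\nu_i<0$, which originally had no periodic orbit. No agent measures $y_i$ or knows the form of $f_i$, and the same argument works whenever Assumptions~\ref{ass:graph} and~\ref{ass:reg} hold and an autonomous \eqref{eq:bd} has an asymptotically stable cycle.

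The second example shows, by the familiar device of a slowly rotating regressor, that convergence without excitation is not automatic. Take two coupled scalar agents with the parametric law of \eqref{eq:sla}:
\[
\dot x_i=-x_i+\psi(t)\theta_i+u_i,\qquad\dot\theta_i=g\psi^T(t)u_i,\qquad\psi=[\cos\alpha,\ \sin\alpha],\qquad\alpha=\epsilon\ln(1+t).
\]
Fix any $k,g>0$. Let $y:=x_1-x_2$, $v_1:=\psi(\theta_1-\theta_2)$, and $v_2:=[-\sin\alpha,\ \cos\alpha](\theta_1-\theta_2)$. Then
\[
\dot y=-(1+2k)y+v_1,\qquad\dot v_1=-2gky+\dot\alpha v_2,\qquad\dot v_2=-\dot\alpha v_1 .
\]
Start from $(y,v_1,v_2)=(0,0,1)$. The quantity $2gky^2+v_1^2+v_2^2$ is nonincreasing, so $|v_2|\le1$. The $(y,v_1)$-subsystem is Hurwitz, and its input $\dot\alpha v_2$ tends to zero and has $L^2$ norm at most $\epsilon$. Hence $v_1\to0$ and $\|v_1\|_{L^2}\le c\epsilon$, where $c$ depends only on $k$ and $g$. It follows that $|v_2-1|\le c\epsilon^2$. For small $\epsilon$, the vector $\theta_1-\theta_2$ thus rotates forever with length at least $1/2$, and the vector fields do not converge. The same initial agents satisfy Assumptions~\ref{ass:graph}--\ref{ass:trap} with $\omega=\psi$, so their vector fields do converge under the designs of Theorems~\ref{thm:main} and~\ref{thm:edge}.

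\section{Conclusion}

Strong coupling produces a collective behavior that may belong to no individual agent \cite{lee2020}, and it can also drive adaptation \cite{sla}. For Lipschitz agents with contracting internal dynamics and trapped blended dynamics on an undirected graph, we have shown that the coupling signals suffice to turn this behavior into a common internal model on the limit set. Neither a shared parametrization nor excitation is needed. Convergence rates, directed graphs, and measurement noise are not addressed here.

\section*{Appendix: Proof of Lemma \ref{lem:exist}}

(a) Let $h,h'$ be two solutions and let $t_1<t_2$. Apply \eqref{eq:vi} to $h$ with $\phi=h'(t_1)$ and to $h'$ with $\phi=h(t_2)$, and add. For $D:=\frac12\|h-h'\|_\mu^2$, this gives
\[
D(t_2)-D(t_1)\le g\int_{t_1}^{t_2}|v|\big(\|h(\tau)-h(t_2)\|_\infty+\|h'(\tau)-h'(t_1)\|_\infty\big)d\tau .
\]
Sum over a partition of $[0,t]$ and let its mesh tend to zero. By uniform continuity, $D(t)\le D(0)=0$.

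(b) Let $\tau_m:=t_1+m\epsilon$, and start from the given solution on $[0,t_1]$. On $[\tau_m,\tau_{m+1}]$, freeze each correction at its current value $h^m$ and solve \eqref{eq:mas}. This is possible by Picard iteration, since the right side is globally Lipschitz in the past trajectory. Then update each correction, with its own signals $v$ and $\xi$, by
\[
h^{m+1}:=\operatorname*{arg\,min}_{h\in\cF}\Big\{\frac12\|h-h^m\|_\mu^2-g\int_{\tau_m}^{\tau_{m+1}}v^Th(\xi)\,d\tau\Big\}.
\]
The minimizer exists by compactness. Its optimality condition gives, for all $\phi\in\cF$,
\begin{equation}\label{eq:disc}
\tfrac12\|h^{m+1}-\phi\|_\mu^2-\tfrac12\|h^m-\phi\|_\mu^2\le\langle h^{m+1}-h^m,h^{m+1}-\phi\rangle\le g\int_{\tau_m}^{\tau_{m+1}}v^T(h^{m+1}-\phi)(\xi)\,d\tau .
\end{equation}
On a bounded time interval, the states, their derivatives, and $v$ are bounded uniformly in $\epsilon$. Summing \eqref{eq:disc} from $l$ to $m-1$ with $\phi=h^l$ therefore bounds $\|h^m-h^l\|_\mu^2$ by a constant times $\tau_m-\tau_l$. By the equivalence of the two metrics on $\cF$, the piecewise linear interpolants of the $h^m$ are equicontinuous in $\|\cdot\|_\infty$. The Arzel\`a--Ascoli theorem gives a sequence $\epsilon\to0$ along which states and corrections converge locally uniformly in time. We can then pass to the limit in the integral form of \eqref{eq:mas} and in the sums of \eqref{eq:disc}. The latter give \eqref{eq:vi}. \qed

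\section*{Appendix: Proof of Theorem \ref{thm:edge}}

Keep $\cX$, $\ell_0$, and $h_i^*$ from Section~\ref{sec:frame}. Take any finite $\mu$ with full support, and let
\[
\cF:=\{h:\|h\|_\Lip\le\ell\},\qquad\ell:=1+2\sqrt N\ell_0/\lambda_2 .
\]
Since $u_{ji}=-u_{ij}$, $\xi_{ji}=\xi_{ij}$, and $\cF=-\cF$, Lemma~\ref{lem:exist}(a) gives $h_{ji}=-h_{ij}$. Hence $\bar h\equiv0$. Also $\|h_i\|_\Lip\le N\ell$. Steps 1--3 of Section~\ref{sec:bound} use no other property of the $h_i$, so they apply, with any auxiliary $\delta>0$ satisfying \eqref{eq:delta}, for large $k$ and all $g>0$. They give existence, boundedness, \eqref{eq:zeta}, and \eqref{eq:mismatch} on $[0,\infty)$.

Let $\sigma:=\cL^+h^*$, where $\cL^+$ is the pseudoinverse, and let $\phi_{ij}:=\sigma_i-\sigma_j$. Then $\sum_{j\in\cN_i}\phi_{ij}=h_i^*$, and $\|\phi_{ij}\|_\Lip\le\ell-1$, so $\phi_{ij}$ is an interior point of $\cF$. Put
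\[
w_{ij}:=h_{ij}(\xi_{ij},t)-\phi_{ij}(\xi_{ij})=-w_{ji},\qquad w_i:=\sum_{j\in\cN_i}w_{ij}.
\]
Since $d(\xi_{ij},\xi_\oo)\le\Delta$, we have $b_i=\bar F(\xi_\oo)+w_i+\rho_i$ with $|\rho|\le C(\Delta+e^{-at/2})$. So \eqref{eq:rho} holds again. Counting each edge once, we obtain from \eqref{eq:tx}
\[
\frac1k\sum_{\{i,j\}}u_{ij}^Tw_{ij}=-\tilde x^Tw=-\frac d{dt}\frac{|\tilde x|^2}2-k\tilde x^T\cL\tilde x+\tilde x^T\rho .
\]
By \eqref{eq:rho}, for large $k$,
\[
S(t):=\int_0^t\sum_{\{i,j\}}u_{ij}^Tw_{ij}\,d\tau\le kC-k\int_0^t|\tilde x|^2d\tau .
\]
On the other hand, \eqref{eq:vi} gives $gS(t)\ge-\frac12\sum_{\{i,j\}}\|\phi_{ij}\|_\mu^2$. Thus $\tilde x\in L^2$. As before, this implies (i), $\Delta\to0$, and \eqref{eq:along}. Since $\bar h=0$, \eqref{eq:along2} holds with $h_i^\dagger=h_i^*$, and \eqref{eq:zeta} gives $\dot\zeta-G(\zeta,t)\to0$.

As $S$ is bounded above, Lemma~\ref{lem:key} applies to the $h_{ij}$. The derivation of \eqref{eq:noforget} is then valid for each $h_{ij}$, with $\xi_{ij}$ in place of $\xi_i$. By summation, \eqref{eq:noforget} holds for $h_i$. The rest of Section~\ref{sec:conv} gives (ii) and (iii). \qed

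\section*{Appendix: Proof of Corollary \ref{cor:stim}}

Take $W$ from the converse Lyapunov theorem, with $W<1$ on the averages of $\cM$. For small $\epsilon$, Assumption~\ref{ass:trap} holds with one $\gamma$ for all $|r|\le\epsilon$, so one design in Theorem~\ref{thm:edge} serves every realization of the stimulus. Nonanticipating solutions exist: use Lemma~\ref{lem:exist}(b) to choose, inductively, one continuation for each finite word of waveforms. Let $U\subset\cK$ be the open $c$-neighborhood of $\cA$, with $c>0$ so small that $(1+L)c\le\epsilon$. It suffices to show that $U\subset\Omega$ almost surely. We use a standard controllability argument (cf.\ \cite{colonius}).

Let $s_*$ be a trajectory in $\cA$ with limit set $\cA$. If $v$ is piecewise linear with $|v|,|\dot v|\le c$, then $s_*+v$ solves $\dot s=\bar f(s)+r$ for some $|r|\le\epsilon$. Every $y\in\cK$ can therefore be steered to every $p\in U$ within $\cK$, as follows. Apply $r=0$ until the state enters $U$. Move onto a point of $s_*$ in one time unit. Follow $s_*$ until one time unit before it passes within distance $c$ of $p$, and use that last unit to move to $p$.

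Fix an open ball $O\subset U$. By density of the waveforms, Gronwall's inequality, and compactness of $\cK$, there are finitely many words of a common length $l$, and a number $\epsilon'>0$, with the following property. To each $y\in\cK$ we can assign one of these words so that, while it is played, every curve $s$ in $\cK$ that starts at $y$ and satisfies $|\dot s-\bar f(s)-r|\le\epsilon'$ meets $O$.

Given the draws before time $ml$, the probability that the next $l$ draws form the word assigned to $\bar x(ml)$ is bounded below by a positive constant. Almost surely, this happens for infinitely many $m$. Since $\dot{\bar x}-\bar f(\bar x)-r\to0$, the set $\Omega$ almost surely meets the closure of $O$. Applying this to a countable base of balls, and using that $\Omega$ is closed, gives $U\subset\Omega$. \qed

\section*{Appendix: Proof of Proposition \ref{prop:finite}}

Put $D(y,\theta):=f_1(y)-f_2(y)+\psi_1(y,\theta)-\psi_2(y,\theta)$. Fix a coordinate index $\nu$, distinct rationals $c_0,\dots,c_{n_\theta}$, and an integer $R$. Let $K$ be the set of $(y_0,\dots,y_{n_\theta},\theta)$ such that $|\theta|\le R$ and each $y_l\in\cB$ has $\nu$-th coordinate $c_l$. It is a compact subset of an affine space of dimension $(n_\theta+1)n-1$. Its image under the Lipschitz map $(D(y_l,\theta))_l$ is therefore a compact null set in $\R^{(n_\theta+1)n}$.

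The set of $(f_i)$ for which this image omits $0$ is open. It is also dense, because adding to $f_1$ a small interpolation polynomial in the $\nu$-th coordinate translates the image by any prescribed small vector. Take $(f_i)$ in the intersection of these countably many open dense sets.

Suppose that $|\dot x_i(t_m)|\ge c>0$ for some $i$ and some $t_m\to\infty$. Along a subsequence, $\theta(t_m+\cdot)$ tends to a constant $\theta^*$, and all $x_j(t_m+\cdot)$ tend to one curve $s$, locally uniformly. Since $u_j\to0$, we have $\dot s=f_j(s)+\psi_j(s,\theta^*)$ for every $j$, and $\dot s(0)\ne0$. Thus $D(s(t),\theta^*)\equiv0$, while some coordinate of $s$ takes infinitely many rational values. This contradicts the choice of $(f_i)$. \qed

\end{document}
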